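\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\wh}{\widehat}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\DeclareMathOperator{\med}{median}

\title{A Short Proof of the Limit Theorem for Adaptive Proximal
Causal Inference with Some Invalid Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference adjusts for a hidden confounder by means of two kinds
of proxies, one on the side of the treatment and one on the side of the outcome.
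Rakshit, Shi and Tchetgen Tchetgen (2025) allow a minority of each kind to be
invalid. They screen the treatment proxies by adaptive LASSO, once for each
candidate outcome proxy, and take the median of the resulting estimates. Their
main theorem states that the rescaled error of this median converges to an order
statistic of a Gaussian vector. We give a short, self-contained proof. The pilot
estimator solves the sample moment equations exactly, so evaluating the LASSO
criterion at that one point bounds the fitted loss. Exact selection then follows
from one derivative and the Cauchy--Schwarz inequality. No limit distribution is
needed for the pilot or for the LASSO coefficients, and the penalty may be $o(n)$
rather than $o(\sqrt n)$. The original theorem takes for granted that every
invalid outcome proxy produces a nonzero limiting bias. We compute this bias, and
show by example that the premise cannot be dropped.
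\end{abstract}

\section{Introduction}

An observational study can rarely measure every common cause of a treatment $D$
and an outcome $Y$. It often does record variables that carry information about a
missing confounder $U$. Proximal causal inference (Miao et al.\ 2018; Tchetgen
Tchetgen et al.\ 2024) uses two such variables: a \emph{treatment-inducing
confounding proxy} (TCP) $Z$, which has no direct effect on $Y$, and an
\emph{outcome-inducing confounding proxy} (OCP) $W$, which is linked to $(D,Z)$
only through $U$.

The linear case shows how they work together. If
$\E(Y\mid D,Z,U)=\beta D+\beta_uU$ and $\E(W\mid D,Z,U)=\eta U$ with $\eta\ne0$,
then
\[
\E(Y\mid D,Z)=\beta D+(\beta_u/\eta)\,\E(W\mid D,Z),
\]
and two-stage least squares estimates the causal effect $\beta$.

With many candidate proxies, some are likely to violate these restrictions.
Rakshit, Shi and Tchetgen Tchetgen (2025), henceforth RST, construct an estimator
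that needs only a valid majority of TCPs and a valid majority of OCPs. Their main
result, Theorem~4, gives its limit distribution. The next section describes the
existing proof and the steps that we remove from it.

\section{Main Contributions and Related Works}

The method of RST descends from work on invalid instruments. Han (2008) proposed
the median of ratio estimates, and Kang et al.\ (2016) penalized the direct
effects. Windmeijer et al.\ (2019) used the median as a pilot for the adaptive
LASSO, and showed that its limit is a Gaussian order statistic. Qasim et al.\
(2026) prove selection consistency for a version based on summary data, with a
penalty of order $o(\sqrt n)$.

Like Windmeijer et al.\ (2019) and Liang et al.\ (2022), RST obtain selection
consistency by citing the oracle theorem of Zou (2006). Written out, their route
finds the limit law of the pilot, then the limit of the rescaled LASSO criterion,
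then the limit law of its minimizer by epi-convergence, and only then the selected
set. Zou's theorem is stated for a positive definite limiting Gram matrix. The
Gram matrix here is singular, so his argument also has to be adapted. Finally, RST
invoke a joint central limit theorem for the estimators from all OCPs, the invalid
ones included.

Two other papers are close to our argument. For a design of full rank with least
squares weights, Amann and Schneider (2018, Lemma~1) bound the distance between
the adaptive LASSO and least squares deterministically. They also obtain
consistent selection for $\lambda_n\to\infty$, $\lambda_n=o(n)$, by way of a
convergence rate for the coefficients. Our Lemma~\ref{lem}(a) is a counterpart of
their bound for a singular design. Deaner (2026, Theorem~2.1) shows that the
penalized instrumental variable estimator converges to a weighted median of
ratios, whether or not the majority rule holds. Our Proposition~\ref{prop:bias}
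reproves that limit in the proximal model and carries it over to the refitted
estimator. We also borrow three familiar devices: the first-order condition as a
way to exclude false selections (Zou 2006), pairwise comparison of ratios (Guo et
al.\ 2018), and the counting of ranks in a median (Windmeijer et al.\ 2019; RST).
Our contributions are the following.

\begin{enumerate}
\item {\bf Selection from one comparison:} We compare the LASSO solution with the
pilot, whose loss is zero. This gives a deterministic lemma with a proof of a few
lines, and exact selection follows directly. Both intermediate limit laws and the
epi-convergence argument disappear, and we need no convergence rate for the LASSO
coefficients.

\item {\bf The limit theorem:} We deduce Theorem~4 of RST, with an explicit rank
and covariance, under weaker conditions on the penalty and the errors. From the
invalid OCPs we use only probability limits. The only outside results used are the
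law of large numbers, the central limit theorem, and the Slutsky and continuous
mapping theorems.

\item {\bf The bias of an invalid OCP:} RST express the rank through the signs of
limiting biases, which they assert to exist and to be nonzero. We state this
premise explicitly and give a formula for the biases. Two examples show that the
premise does not follow from the other hypotheses, and that the theorem is false
if it is read without it.
\end{enumerate}

\section{Notation}

We observe $n$ i.i.d.\ copies of $(Y,D,Z,W_1,\dots,W_{p_w})$, where
$Z\in\mathbb R^{p_z}$. The dimensions are fixed and all variables have finite
second moments. Put $M=(Z\T,D)\T$. Bold letters denote data arrays with $n$ rows,
so that $\bM=(\bZ,\bD)$. We write $\bZ_j$ for a column of $\bZ$ and $\bZ_S$ for
the columns in a set $S$. The last coordinate of $x\in\mathbb R^{p_z+1}$ is $x_D$,
and the index $j$ always lies in $\{1,\dots,p_z\}$.

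The norm is Euclidean, and $x_{(l)}$ is the $l$th smallest entry of $x$. The
median of an even number of entries is the average of the middle two. We use twice
the following fact:
\begin{equation}\label{eq:major}
\text{if $S$ contains more than half of the indices, then}\quad
\min_{i\in S}x_i\le\med(x)\le\max_{i\in S}x_i .
\end{equation}

\section{Invalid TCP}\label{sec:tcp}

The outcome follows the structural model
\[
\E(Y\mid D,Z,U)=\beta D+\alpha\T Z+\beta_uU .
\]
The invalid TCPs form the set $A=\{j:\alpha_j\ne0\}$, of size $s_z$. A valid OCP
$W$ satisfies $\E(W\mid D,Z,U)=\eta U$ with $\eta\ne0$. For such a $W$, with
$\gamma=\beta_u/\eta$, the observed data obey
\begin{equation}\label{eq:model}
Y=\beta D+\alpha\T Z+\gamma W+\epsilon,\qquad
\E(M\epsilon)=0,\qquad \E\|M\epsilon\|^2<\infty .
\end{equation}
The last condition is an assumption, made for each valid OCP. It is weaker than
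the assumption $\E(\epsilon^2\mid M)=\sigma_\epsilon^2$ of RST. We also assume the
following.
\begin{enumerate}
\item $\Sigma=\E(MM\T)$ is nonsingular.
\item The vector $\delta=\Sigma^{-1}\E(MW)$ has $\delta_j\ne0$ for every $j$.
\item $s_z<p_z/2$.
\item The penalty satisfies $\lambda_n\to\infty$ and $\lambda_n/n\to0$.
\end{enumerate}
All four are implied by the hypotheses of RST, who take $\lambda_n=o(\sqrt n)$.

Let $\wh\Gamma$ and $\wh\delta$ be the least squares coefficients of $\bY$ and
$\bW$ on $\bM$, and let $\wh\bW=\bM\wh\delta$. The law of large numbers gives
$\bM\T\bM/n\to_p\Sigma$, $\wh\delta\to_p\delta$ and
$\wh\Gamma\to_p\Gamma:=\Sigma^{-1}\E(MY)$. We work on the event that $\bM$ has
full column rank and every $\wh\delta_j$ is nonzero. Its probability tends to one.

\subsection{Oracle Estimator}

For a proper subset $S$ of the TCPs, let $\wh\beta(S)$ be the coefficient of $\bD$
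in the regression of $\bY$ on $(\bD,\bZ_S,\wh\bW)$. These columns are linearly
independent, because $\wh\delta_j\neq0$ for a $j$ outside $S$. The oracle
estimator is $\wh\beta_{or}=\wh\beta(A)$. Let $R$ be the residual of $D$ after
population linear projection on $(Z_A,M\T\delta)$. The usual least squares
calculation, given in Appendix~\ref{app:oracle}, shows that $\E R^2>0$ and
\begin{equation}\label{eq:oracle}
\sqrt n(\wh\beta_{or}-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1),
\qquad \psi=\frac{R\epsilon}{\E R^2}.
\end{equation}
By \eqref{eq:model}, $\psi$ has mean zero and a finite variance $\sigma^2_{or}$.

\subsection{The Adaptive LASSO Estimator}

The pilot estimator is
\[
\wh\pi_j=\wh\Gamma_j/\wh\delta_j,\qquad
\wh\gamma^m=\med(\wh\pi),\qquad
\wh\alpha^m_j=\wh\Gamma_j-\wh\gamma^m\wh\delta_j .
\]
Let $\bQ$ project onto the orthogonal complement of $(\bD,\wh\bW)$. RST solve
\begin{equation}\label{eq:lasso}
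\wh a\in\arg\min_a\ \|\bY-\bQ\bZ a\|^2
+\lambda_n\sum_j\frac{|a_j|}{|\wh\alpha^m_j|},
\end{equation}
where $\bQ\bZ$ is their matrix $\mathbf P_{\widetilde D^\perp}\widetilde\bZ$. We
read $0/0$ as $0$, and $x/0$ as $\infty$ for $x>0$. The selected set and the
refitted estimator are
\[
\wh A=\{j:\wh a_j\ne0\},\qquad \wh\beta_{post}=\wh\beta(\wh A).
\]
The refit is defined only if $\wh a$ has a zero coordinate. We allow any
measurable choice of a minimizer with this property.

It helps to restore the two coefficients that $\bQ$ removes, as in Kang et al.\
(2016) and RST. Put
\[
r=r(a,b,g)=\wh\Gamma-g\wh\delta-(a\T,b)\T .
\]
Up to an additive constant, the loss in \eqref{eq:lasso} equals
\[
\|\bQ(\bY-\bZ a)\|^2=\min_{b,g}\|\bY-\bZ a-\bD b-\wh\bW g\|^2
=\|\bY-\bM\wh\Gamma\|^2+\min_{b,g}\|\bM r\|^2 .
\]
Thus $\wh a$ solves \eqref{eq:lasso} exactly when it is part of a minimizer
$(\wh a,\wh b,\wh g)$ of
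\begin{equation}\label{eq:L}
L(a,b,g)=\|\bM r\|^2+\lambda_n\sum_j\frac{|a_j|}{|\wh\alpha^m_j|}.
\end{equation}
Write $\wh r=r(\wh a,\wh b,\wh g)$. A minimizer with a zero coordinate always
exists. This is clear if some $\wh\alpha^m_j=0$. Otherwise, vary $g$ and adjust
$(a,b)$ to keep $r$ fixed; the penalty is piecewise linear and attains its minimum
at a kink, where some $a_j$ vanishes.

\subsection{Theoretical Guarantee}

The following lemma is deterministic and does not require any proxy to be valid.

\begin{lemma}\label{lem}
For any $\lambda_n>0$, every minimizer of \eqref{eq:L} satisfies:
\begin{enumerate}
\item[(a)] $\|\bM\wh r\|^2\le L(\wh a,\wh b,\wh g)\le p_z\lambda_n$;
\item[(b)] if $j\in\wh A$, then
$\lambda_n\le4p_z\|\bZ_j\|^2(\wh\alpha^m_j)^2$;
\item[(c)] if $j\notin\wh A$, then $\wh\pi_j-\wh g=\wh r_j/\wh\delta_j$.
\end{enumerate}
\end{lemma}

Under Assumptions 1 and 4, part (a) gives $\wh r\T(\bM\T\bM/n)\wh r\to0$, and so
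\begin{equation}\label{eq:r}
\wh r\to_p0 .
\end{equation}
Part (b) says that a TCP with a small pilot coefficient is never flagged. Part (c)
says that all unflagged TCPs have nearly the same ratio. Together they determine
$\wh A$.

\begin{Proposition}\label{prop:select}
Under \eqref{eq:model} and Assumptions 1--4, $P(\wh A=A)\to1$. Hence
\eqref{eq:oracle} holds with $\wh\beta_{post}$ in place of $\wh\beta_{or}$, and
$\sqrt n(\wh\beta_{post}-\beta)\to_dN(0,\sigma^2_{or})$.
\end{Proposition}

\section{Invalid TCPs and OCPs}\label{sec:ocp}

Now let there be $p_w$ candidate OCPs. Those in an unknown set $V$ are valid, and
the other $s_w$ are invalid. Apply the procedure of Section~\ref{sec:tcp} to each
$W_k$, and mark the resulting quantities with a superscript $k$. The estimator of
RST is
\[
\wh\beta^{(p_w)}=\med\big(\wh\beta^1_{post},\dots,\wh\beta^{p_w}_{post}\big).
\]

We say that $W_k$ has \emph{limiting bias} $\zeta_k$ if
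$\wh\beta^k_{post}\to_p\beta+\zeta_k$. In the notation of RST's proof,
$\zeta_k=c_{1,k}\beta_u+\mathbf c_{2,k}\T\alpha_A$, and their constants affect the
rank only through the sign of this combination. Lemma~\ref{lem} also lets us
compute the bias.

\begin{Proposition}\label{prop:bias}
Let $W$ be any candidate OCP, and let Assumptions 1, 2 and 4 hold. Put
\[
\pi_j=\Gamma_j/\delta_j,\qquad \mu=\med(\pi),\qquad
F(g)=\sum_j\frac{|\pi_j-g|}{|\pi_j-\mu|}.
\]
If $F$ has a unique minimizer $g^*$, then $W$ has limiting bias
$\Gamma_D-g^*\delta_D-\beta$.
\end{Proposition}

If $\mu$ is one of the $\pi_j$, then $F$ is finite only at $\mu$, and $g^*=\mu$.
This is always the case for odd $p_z$. For even $p_z$, uniqueness fails only when
there is an exact tie in the weighted median defined by $F$.

\begin{Theorem}\label{thm}
Let Assumptions 1--4 hold for each candidate OCP, and let $s_w<p_w/2$.
\begin{enumerate}
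\item[(a)] The vector $\sqrt n(\wh\beta^k_{post}-\beta)_{k\in V}$ converges in
distribution to a centered Gaussian vector $G\in\mathbb R^{p_w-s_w}$ with
covariances $\E(\psi^k\psi^{k'})$. Moreover,
$\sqrt n(\wh\beta^{(p_w)}-\beta)=O_p(1)$.
\item[(b)] Let the invalid OCPs have nonzero limiting biases, of which $s_-$ are
negative, and put $l=\lceil p_w/2\rceil-s_-$. Then
\[
\sqrt n\big(\wh\beta^{(p_w)}-\beta\big)\to_d
\begin{cases}
G_{(l)}&\text{if $p_w$ is odd},\\[2pt]
\tfrac12\big(G_{(l)}+G_{(l+1)}\big)&\text{if $p_w$ is even}.
\end{cases}
\]
\end{enumerate}
\end{Theorem}

Part (b) is Theorem~4 of RST, with its premise about the biases written into the
statement. Part (a) shows that $\sqrt n$-consistency needs no such premise.

The premise holds automatically for the kind of violation in RST's diagram and
simulations, where the treatment affects the OCP. Suppose that
$\E(W_k\mid D,Z,U)=\eta_kU+\xi_kD$, with $\eta_k$, $\xi_k$ and $\beta_u$ nonzero.
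Then
\[
\Gamma-(\beta_u/\eta_k)\delta^k=(\alpha\T,\ \beta-\beta_u\xi_k/\eta_k)\T .
\]
A majority of the ratios therefore equal $\beta_u/\eta_k$, and
Proposition~\ref{prop:bias} gives $\zeta_k=-\beta_u\xi_k/\eta_k\ne0$.

\section{Two Examples}

These examples are not used in the proof. They show that a zero bias and a tie in
$F$ are real exceptions. In both, $U,e_1,\dots,e_8$ are independent standard
normal variables, $p_w=3$, and
\[
Z_j=U+e_j,\qquad D=U+e_4,\qquad W_2=U+e_7,\qquad W_3=U+e_8 .
\]
The OCP $W_1$ is invalid because it depends on a TCP given $U$. All the
hypotheses listed in Theorem~4 of RST hold, for any penalty that they allow.

\medskip\noindent{\bf Example 1 (zero bias).} Take $p_z=3$,
$Y=\beta D+2Z_1+U+e_5$ and $W_1=U+Z_1+e_6$. Then $\delta^1=(6,1,1,1)\T/5$ and
$\delta^2=\delta^3=(1,1,1,1)\T/5$. Since
\[
Y=\beta D+Z_1+W_1+(e_5-e_6),
\]
the invalid $W_1$ also satisfies \eqref{eq:model}, with a different $\alpha$ but
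the same $\beta$. By Proposition~\ref{prop:select}, the three rescaled errors have
a centered Gaussian limit $(G_1,G_2,G_3)$. So $\sqrt n(\wh\beta^{(3)}-\beta)$
converges to $\med(G_1,G_2,G_3)$, which has mean zero by symmetry. The two order
statistics of $(G_2,G_3)$ have means $\pm\frac12\E|G_2-G_3|$. These are nonzero,
because $\psi^2-\psi^3=R(e_8-e_7)/\E R^2$. Hence the limit is not an order
statistic of the valid coordinates.

\medskip\noindent{\bf Example 2 (a tie).} Take $p_z=2$, $Y=\beta D+U+e_5$ and
$W_1=U+Z_1/4-Z_2/8+e_6$. For $W_1$ we have $\delta=(1/2,1/8,1/4)\T$,
$\pi=(1/2,2)$ and $\Gamma_D=\beta+1/4$. The two estimated ratios are equidistant
from their median, so the penalty is proportional to $|x_1|+|x_2|$, where
$x_j=a_j/\wh\delta_j$. Varying $g$ with $r$ fixed shifts $x_1$ and $x_2$ equally.
Either can therefore be set to zero without increasing $L$. If we always choose a
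minimizer with $\wh a_j=0$, then $\wh g\to_p\pi_j$ by Lemma~\ref{lem}(c). The last
paragraph of Appendix~\ref{app:bias} then gives the bias $(1-\pi_j)/4$, which is
$1/8$ for $j=1$ and $-1/4$ for $j=2$. The median has limit $\max(G_2,G_3)$ under
the first choice and $\min(G_2,G_3)$ under the second. If the choice alternates
with $n$, it has no limit law.

\section{Conclusion}

The limit theorem of RST does not need the distribution theory of the adaptive
LASSO. A pilot with zero loss bounds the criterion by $p_z\lambda_n$, and this
bound is enough to identify the selected set. The rest is least squares and a
count of ranks. As in RST, the result is pointwise in the data distribution and
concerns a fixed number of proxies.

\appendix

\section{Asymptotic Distribution of the Oracle Estimator}\label{app:oracle}

Let $N=(Z_A\T,M\T\delta)\T$. Since $\Sigma$ is nonsingular and $\delta_j\ne0$ for
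some $j\notin A$, the variable $D$ and the entries of $N$ are linearly
independent. Thus $\E(NN\T)$ is invertible, and $R=M\T v$ for a vector $v\ne0$.

Let $\wh\bR=\bM\wh v$ be the residual of $\bD$ on $(\bZ_A,\wh\bW)$. The vector
$\wh v$ is a function of $(\bM\T\bM/n,\wh\delta)$ that is continuous at
$(\Sigma,\delta)$, so $\wh v\to_pv$. The residual $\wh\bR$ is orthogonal to
$\bZ_A$ and $\wh\bW$. It lies in the column space of $\bM$, so it is also
orthogonal to $\bW-\wh\bW$. Substituting \eqref{eq:model} into
$\wh\beta_{or}=\wh\bR\T\bY/\|\wh\bR\|^2$ gives
\[
\sqrt n(\wh\beta_{or}-\beta)
=\frac{\wh v\T\,\bM\T\beps/\sqrt n}{\wh v\T(\bM\T\bM/n)\wh v}.
\]
Here $\bM\T\beps/\sqrt n=O_p(1)$, and the denominator tends to
$v\T\Sigma v=\E R^2>0$. This proves \eqref{eq:oracle}.

If $\E(\epsilon^2\mid M)=\sigma^2_\epsilon$, then
$\sigma^2_{or}=\sigma^2_\epsilon/\E R^2$. This agrees with Appendix~A of RST, where
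the inverted bracket and the final factor both reduce to $\E R^2$.

\section{Proofs}

\subsection{Proof of Lemma \ref{lem}}

At the point $(\wh\alpha^m,\ \wh\Gamma_D-\wh\gamma^m\wh\delta_D,\ \wh\gamma^m)$ we
have $r=0$, and each term of the sum in \eqref{eq:L} is at most one. This proves
(a).

If $\wh a_j\ne0$, then $\wh\alpha^m_j\ne0$, because $L$ is finite at the
minimizer. The derivative of $L$ in $a_j$ exists there and vanishes. By the
Cauchy--Schwarz inequality and (a),
\[
\frac{\lambda_n}{|\wh\alpha^m_j|}=2\,|\bZ_j\T\bM\wh r|
\le2\|\bZ_j\|\sqrt{p_z\lambda_n}.
\]
Squaring gives (b). If $\wh a_j=0$, then $\wh r_j=\wh\Gamma_j-\wh g\wh\delta_j$,
which is (c). \qed

\subsection{Proof of Proposition \ref{prop:select}}

By \eqref{eq:model},
$\wh\Gamma-\gamma\wh\delta-(\alpha\T,\beta)\T=(\bM\T\bM)^{-1}\bM\T\beps
=O_p(n^{-1/2})$. Hence
\begin{equation}\label{eq:pi}
\wh\pi_j=\gamma+\alpha_j/\wh\delta_j+O_p(n^{-1/2}).
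\end{equation}
A majority of the $\alpha_j$ vanish, so \eqref{eq:major} gives
$\wh\gamma^m=\gamma+O_p(n^{-1/2})$.

Let $j\notin A$. Then
$\wh\alpha^m_j=\wh\delta_j(\wh\pi_j-\wh\gamma^m)=O_p(n^{-1/2})$, and
$\|\bZ_j\|^2=O_p(n)$. The right side of Lemma~\ref{lem}(b) is thus $O_p(1)$, while
$\lambda_n\to\infty$. Therefore $P(j\in\wh A)\to0$.

Now let $j\in A$, and fix $j_0\notin A$. If neither index is in $\wh A$, then
Lemma~\ref{lem}(c) gives
\[
\wh\pi_j-\wh\pi_{j_0}=\wh r_j/\wh\delta_j-\wh r_{j_0}/\wh\delta_{j_0}.
\]
The left side tends in probability to $\alpha_j/\delta_j\ne0$ by \eqref{eq:pi},
and the right side tends to zero by \eqref{eq:r}. So this event has probability
tending to zero. Since $P(j_0\in\wh A)\to0$, it follows that $P(j\in\wh A)\to1$.

Thus $\wh A=A$, and hence $\wh\beta_{post}=\wh\beta_{or}$, with probability
tending to one. The remaining claims follow from \eqref{eq:oracle} and the central
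limit theorem. \qed

\subsection{Proof of Proposition \ref{prop:bias}}\label{app:bias}

We have $\wh\alpha^m_j\to_p\delta_j(\pi_j-\mu)$ and
$\wh a_j=\wh\delta_j(\wh\pi_j-\wh g)-\wh r_j$, where $\wh r\to_p0$.
Lemma~\ref{lem}(a) gives $|\wh a_j|\le p_z|\wh\alpha^m_j|$, so $\wh g=O_p(1)$. If
$\pi_j=\mu$ for some $j$, the same bound gives $\wh a_j\to_p0$, and so
$\wh g\to_p\mu=g^*$. Otherwise every weight has a finite limit, and the sum in
\eqref{eq:L} equals $F(\wh g)+o_p(1)$ at the minimizer. Comparison with the point
at which $g=g^*$ and $r=0$ gives $F(\wh g)\le F(g^*)+o_p(1)$. Since $F$ is convex
with a unique minimizer, again $\wh g\to_pg^*$.

The refit minimizes $\|\bM r\|$ subject to $a_j=0$ for $j\notin\wh A$. Call its
values of $g$ and $r$ $\check g$ and $\check r$. Then
$\|\bM\check r\|\le\|\bM\wh r\|$, so $\check r\to_p0$ as in \eqref{eq:r}. For any
$j\notin\wh A$ we have $(\check g-\wh g)\wh\delta_j=\wh r_j-\check r_j$, and
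therefore $\check g-\wh g\to_p0$. Finally,
\[
\wh\beta_{post}=\wh\Gamma_D-\check g\,\wh\delta_D-\check r_D
=\Gamma_D-\wh g\,\delta_D+o_p(1),
\]
which proves the claim. \qed

\subsection{Proof of Theorem \ref{thm}}

Put $T_k=\sqrt n(\wh\beta^k_{post}-\beta)$, so that
$\sqrt n(\wh\beta^{(p_w)}-\beta)=\med(T)$. Proposition~\ref{prop:select} and the
central limit theorem for the vector $(\psi^k)_{k\in V}$ give $T_V\to_dG$. By
\eqref{eq:major}, $|\med(T)|\le\max_{k\in V}|T_k|=O_p(1)$. This proves (a).

For $k\notin V$, the entry $T_k$ tends in probability to $-\infty$ if $\zeta_k<0$
and to $+\infty$ if $\zeta_k>0$. With probability tending to one, exactly $s_-$
invalid entries therefore lie below all of $T_V$, and the others lie above it. On
that event
\[
T_{(s_-+i)}=(T_V)_{(i)},\qquad 1\le i\le p_w-s_w .
\]
The median of $T$ is the average of its entries of ranks $\lceil p_w/2\rceil$ and
$\lfloor p_w/2\rfloor+1$. Both ranks exceed $s_w$ and are at most $p_w-s_w$. So
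$\med(T)$ equals $(T_V)_{(l)}$ for odd $p_w$, and
$\frac12\{(T_V)_{(l)}+(T_V)_{(l+1)}\}$ for even $p_w$. Order statistics are
continuous functions of a vector, and (b) follows from $T_V\to_dG$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Amann, N. and Schneider, U. (2018). Uniform asymptotics and confidence regions
based on the adaptive Lasso with partially consistent tuning. arXiv:1810.02665.

Deaner, B. (2026). On instrument selection under heterogeneity. arXiv:2612.14104.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for
causal effects with invalid instruments by using two-stage hard thresholding with
voting. \emph{Journal of the Royal Statistical Society, Series B} 80, 793--815.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Economics
Letters} 101, 285--287.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables
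estimation with some invalid instruments and its application to Mendelian
randomization. \emph{Journal of the American Statistical Association} 111,
132--144.

Liang, X., Sanderson, E. and Windmeijer, F. (2022). Selecting valid instrumental
variables in linear models with multiple exposure variables: adaptive Lasso and
the median-of-medians estimator. arXiv:2208.05278.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects
with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

Qasim, M., Wang, K. and Bhatt, I. S. (2026). Adaptive penalization and bootstrap
smoothing for two-sample Mendelian randomization with summary data.
arXiv:2607.18503.

Rakshit, P., Shi, X. and Tchetgen Tchetgen, E. (2025). Adaptive proximal causal
inference with some invalid proxies. arXiv:2507.19623.

Tchetgen Tchetgen, E. J., Ying, A., Cui, Y., Shi, X. and Miao, W. (2024). An
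introduction to proximal causal inference. \emph{Statistical Science} 39,
375--390.

Windmeijer, F., Farbmacher, H., Davies, N. and Davey Smith, G. (2019). On the use
of the Lasso for instrumental variables estimation with some invalid instruments.
\emph{Journal of the American Statistical Association} 114, 1339--1350.

Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the
American Statistical Association} 101, 1418--1429.

\endgroup
\end{document}
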